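# What Contextualized Equivariant Positional Encoding Can Read from a Sparse Attention Mask

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextualized equivariant positional encoding (TAPE) updates positions by attention, with the aim of helping a transformer represent computation graphs. We determine exactly how much of such a graph it can read. The graph has bounded out-degree and serves as the attention mask in every layer. One continuous network must work at all lengths, and the initial encoding has bounded norm and does not depend on the mask.

In this setting, TAPE solves precisely the tasks determined by finitely many counts of *ear patterns*. The homomorphism count of a given pattern is computable for all degree bounds if and only if the pattern is obtained by gluing cycles and edges along vertices and edges. Beyond trees, contextualization is necessary, and positional dimension $\Theta(\log N)$ at length $N$ is necessary and sufficient. No depth, width or positional dimension lets TAPE detect that two gates read the same two operands. The norm restriction is essential: Fourier encodings of norm $O(\sqrt{\log N})$ make every local task solvable.

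## 1. Introduction

Attention retrieves tokens by content and by position. In most transformers, the position of a token is fixed at the input. Zhu et al. (2025) proposed TAPE, in which every token carries several vectors in $\mathbb R^R$ that attention updates from layer to layer. The updates commute with orthogonal maps of $\mathbb R^R$ and with simultaneous permutations of the tokens and the mask.

The motivation for TAPE is algorithmic: reasoning requires a representation of the computation graph of a problem. Accordingly, the framework is stated for an arbitrary mask of dependencies. Its expressivity theorem, however, treats only the full causal mask. It solves an $\mathsf{NC}^1$-complete problem using a matrix inverse in place of a softmax map, and the resulting separation from ordinary transformers assumes $\mathsf{TC}^0\ne\mathsf{NC}^1$. This leaves open what contextualization reveals about the dependencies themselves.

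We answer this question for sparse masks. As in the theorem of Zhu et al., the weights may not depend on the length. Equivariance also makes the weights independent of $R$, so we let the positional dimension grow freely while the network stays fixed.

For masks of bounded out-degree and encodings chosen before the mask, we prove the following.

- **An exact characterization.** With bounded encodings, TAPE computes exactly the functions of finitely many ear-pattern counts. Static encodings, and encodings of dimension $o(\log N)$, give only tree counts. No complexity assumption is needed.
- **A classification of patterns.** We identify the countable patterns for both symmetric and causal masks. Their underlying graphs form a class strictly between connected outerplanar graphs and connected graphs of treewidth at most two.
- **The cost of going further.** Encodings of norm $O(\sqrt{\log N})$ remove the obstruction for all local tasks. For polynomially Lipschitz networks, norm $(\log N)^{\Omega(1)}$ is necessary.

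## 2. Preliminaries

### 2.1 Transformers with TAPE

Token $i$ has features $x_i\in\mathbb R^C$ and a positional tensor $e_i\in\mathbb R^{L\times R}$. The rows of $e_i$ collect the positional vectors of all blocks and heads. Given a mask $M$, a layer computes

$$a^h_{ij}=\frac{M_{ij}\exp\alpha^h_{ij}}{\sum_kM_{ik}\exp\alpha^h_{ik}},\qquad \tilde x_i=x_i+\sum_{h,j}a^h_{ij}W_hx_j,$$

$$x_i'=\mathsf{FFN}(\tilde x_i),\qquad e_i'=\psi(\tilde x_i)\Big(e_i+\sum_{h,j}a^h_{ij}U_he_j\Big).\tag{1}$$

The logit $\alpha^h_{ij}$ is any continuous function of $x_i$, $x_j$ and the inner products among the rows of $e_i$ and $e_j$. The maps $\mathsf{FFN}$ and $\psi:\mathbb R^C\to\mathbb R^{L\times L}$ are continuous. This includes the layers in Eqs. 6–8 of Zhu et al. A *network* is a finite stack of layers, with one feature coordinate as its output. We call it:

- *standard* if $\alpha^h_{ij}=(W^h_Qx_i)^\top e_ie_j^\top(W^h_Kx_j)$ and $\mathsf{FFN},\psi$ are two-layer ReLU networks;
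- *static* if every $U_h$ is zero, as in a transformer with RoPE;
- *polynomially Lipschitz* if the logit functions, $\mathsf{FFN}$ and $\psi$ have Lipschitz constant at most $\mathrm{poly}(r)$ on inputs of norm at most $r$.

Standard networks are polynomially Lipschitz. All our constructions are standard.

An *encoding* specifies initial tensors $e_0,\dots,e_N\in\mathbb R^{L\times R(N)}$ for each $N$. Its *norm* $\rho(N)$ is the largest norm of a row. It is *bounded* if $\sup_N\rho(N)<\infty$. The *Fourier encoding* (Rahimi & Recht, 2007) has one nonzero row,

$$u_i=\sqrt{2/R}\,\big(\cos\theta_ri,\ \sin\theta_ri\big)_{r\le R/2}.\tag{2}$$

### 2.2 Dependency Graphs as Attention Masks

Fix a finite alphabet $\Sigma$ and a bound $\Delta$. An input is a loopless digraph $G$ on $[N]$, with labels in $\Sigma$ and out-degree at most $\Delta$. An arc $i\to j$ means that $i$ reads $j$.

Token $i$ starts with the embedding of its label. It attends to itself, to its out-neighbours, and to a $\mathsf{[bos]}$ token numbered $0$. Token $0$ has its own embedding and attends only to itself. We fix one of three classes of inputs: all such digraphs, the *symmetric* ones, or the *causal* ones, in which $i\to j$ implies $j<i$.

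A *task* is an integer $\Phi(G,i)$ that depends only on the isomorphism type of the labelled digraph reachable from $i$, rooted at $i$. It is *local* if it depends only on the part traced by walks of some bounded length from $i$. A network and an encoding *solve* $\Phi$ if the output at $i$ is within $1/3$ of $\Phi(G,i)$ for every $N$, every $G$ in the class and every $i\in[N]$.

## 3. Our Approach

### 3.1 Motivation

Suppose that the initial positions $u_k$ are orthonormal. By adding up positions along arcs, token $i$ can form $\sum_kV_{ik}u_k$, where $V_{ik}$ counts walks from $i$ to $k$. An inner product of two such vectors counts pairs of walks that meet. Contextualization therefore reveals where dependencies reconverge.

Two restrictions apply. Equivariance forbids nonlinear operations on the individual coefficients $V_{ik}$. The mask allows an inner product to be evaluated only at one token or across an arc. The next definition captures both.

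### 3.2 Ear Patterns

**Patterns and Counts.** A *pattern* $F$ is a rooted digraph, possibly with parallel arcs, in which each vertex has a set of allowed labels. Its *count* $\hom(F;G,i)$ is the number of maps from $F$ to $G$ that preserve arcs, respect the allowed labels and send the root to $i$. A *tree count* is the count of a tree directed away from its root.

**Adding an Ear.** Choose vertices $v,w$ such that $v=w$ or $v\to w$ is an arc. Attach directed paths of lengths $\ell,\ell'\ge0$, starting at $v$ and $w$ and ending at a common vertex. All their vertices other than $v,w$ are new. We require $\ell+\ell'\ge1$, and $\ell+\ell'\ge2$ if $v=w$.

An *ear pattern* is grown from a single root by adding ears, and its count is an *ear count*. Taking $v=w$ and $\ell=\ell'=1$ adds a doubled pendant arc, so tree counts are ear counts.

**Cycle-Glued Graphs.** These form the smallest class of simple graphs that contains a vertex, an edge and all cycles, and is closed under gluing two members along a vertex or an edge. The class contains all connected outerplanar graphs, and also three triangles on a common edge. Its members have treewidth at most two, but it omits $K_{2,3}$.

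## 4. Theoretical Analysis

We first describe what contextualization adds, and then where it stops. Proofs are in Appendix B.

**Power of Contextualization.**

**Theorem 4.1 (Exact expressive power).** *For a task $\Phi$, the following are equivalent.*

1. *Some network solves $\Phi$ with some bounded encoding, of any dimension.*
2. *$\Phi$ is a function of finitely many ear counts.*
3. *A standard network solves $\Phi$ with a Fourier encoding of dimension $O(\log N)$.*

*In (3), independent uniform frequencies work for all inputs of length $N$ simultaneously, with probability at least $1-1/N$.*

**Theorem 4.2 (Necessary resources).** *If $\Phi$ is a function of finitely many tree counts, a standard network solves it with the zero encoding. Otherwise, every network that solves $\Phi$ with a bounded encoding is non-static and needs $R(N)=\Omega(\log N)$. The implied constant depends on the network and the norm bound.*

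Random Fourier features are thus as expressive here as any bounded initialization, and their dimension has the optimal order. The RoPE initialization has $R=2$. On these tasks it yields only tree counts, even with contextualization.

**Limits of Equivariance.** Theorem 4.1 leaves open whether ear counts determine the counts of other patterns. They do not.

**Theorem 4.3 (Countable patterns).** *Let $F$ be a rooted pattern on $k$ vertices with no label constraints, and let $\Delta\ge k2^k$. For symmetric masks, let $F$ be a connected undirected graph. For causal masks, let $F$ be acyclic with every vertex reachable from the root. In both cases:*

1. *the count of $F$ is solvable with a bounded encoding if and only if the underlying graph of $F$ is cycle-glued;*
2. *it is a function of finitely many tree counts if and only if that graph is a tree.*

The obstruction already appears in very small computation graphs. Let a token read four product gates, as in

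$$x_0y_0+x_1y_1+x_0y_0+x_1y_1\qquad\text{and}\qquad x_0y_0+x_1y_1+x_0y_1+x_1y_0.\tag{3}$$

The operands are four tokens with the same label. The first expression repeats a subexpression and the second does not, yet all their ear counts agree.

**Corollary 4.4 (Common subexpressions).** *Consider causal masks with $\Delta\ge4$ and bounded encodings. TAPE can decide whether two distinct out-neighbours of a token read a common token, and no static network can. No network can decide whether two distinct out-neighbours read two common tokens.*

The lower bounds rest on an exact statement that needs neither continuity nor a degree bound. Call initial positions *order-free* if their Gram matrix is unchanged when tokens $1,\dots,N$ are permuted. Orthonormal positions and identical positions are examples.

**Proposition 4.5 (Order-free positions).** *With order-free positions, two tokens with equal ear counts receive equal outputs. This holds for arbitrary logit functions, $\mathsf{FFN}$ and $\psi$. It also holds if some heads use weights $(I+M\odot\alpha^h)^{-1}$, whenever these inverses exist.*

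The last kind of head is the one in the $\mathsf{NC}^1$ construction of Zhu et al. To pass to general encodings, we show that every long bounded encoding contains an almost order-free set of positions.

**Beyond Bounded Encodings.** A slowly growing norm lets inner products compare positions, which removes the obstruction.

**Theorem 4.6 (Polylogarithmic norm).** *Every local task is solved by a standard network with an encoding of norm $O(\sqrt{\log N})$ and dimension $O(\log^3N)$, whose inner products depend only on relative position. Conversely, suppose $\Phi$ is not a function of finitely many ear counts. Then a polynomially Lipschitz network solving $\Phi$ needs $\rho(N)\ge(\log N)^c$ for all large $N$, where $c>0$ depends on the network.*

## 5. Conclusion

On sparse masks, contextualizing a bounded equivariant encoding extends a fixed network from trees to cycle-glued patterns, and no further. The extension costs logarithmic positional dimension.

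The results concern worst-case masks that are used in every layer. They do not cover the full causal mask, encodings computed from the graph, or the unrestricted aggregation maps allowed in Appendix B.1.1 of Zhu et al. The best exponent of $\log N$ in Theorem 4.6 for standard networks remains open.

## A. More Related Work

**Homomorphism Counts.** Colour refinement corresponds to counts of trees, and 3-WL to counts of graphs of treewidth at most two (Dvořák, 2010; Dell et al., 2018). Zhang et al. (2024) use such classes to compare graph networks, and Gai et al. (2025) find the class for spectral invariants. Roberson & Seppelt (2023) relate outerplanar graphs to a matrix algebra with limited entrywise products, similar to the one in Section B.1. To our knowledge, the class for orthogonally equivariant position updates had not been determined.

**Identifiers and Equivariant Vectors.** Dong et al. (2024) count common neighbours by propagating nearly orthogonal vectors, and our construction iterates that idea. Wang et al. (2024) count short paths and cycles with an equivariant transformer whose coordinates are computed from the graph. Vignac et al. (2020) process one-hot identifiers entrywise, which orthogonal equivariance forbids. Sato et al. (2021) resample identifiers for each input.

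Vector message passing is complete on generic connected geometric graphs (Sverdlov & Dym, 2025) and on three-dimensional point clouds (Dym et al., 2026). Those results concern separation of inputs and do not require a margin that is uniform in the length.

**Proof Techniques.** Ramsey's theorem was applied to identifiers by Naor & Stockmeyer (1995), whose reduction retains the order of the identifiers. In Lemma B.2, bounded inner products lose the order as well. The graphs in Section B.3 follow Cai et al. (1992), and the argument that their counts of $F$ differ follows Roberson (2022). The logarithmic factorization of the sign matrix in Section B.4 is classical (Kwapień & Pełczyński, 1970).

## B. Deferred Proofs

**Notations.** $A$ is the adjacency matrix of $G$, and $\odot$ is the entrywise product. An *arc pattern* is grown by ears from a single arc. Its count is the matrix whose $(i,j)$ entry counts the maps sending that arc to $i\to j$. We write $\Gamma$ for the Gram matrix of all initial rows, including those of token $0$. Distances between Gram matrices are entrywise.

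### B.1 Proof for Proposition 4.5

We also prove two supplements for networks of the form (1).

- **(a)** For depth $T$, it suffices that the tokens agree on a finite list of ear counts depending only on $T,\Delta,\Sigma$.
- **(b)** If the network is static, or if $e_1=\dots=e_N$ initially, such a list of tree counts suffices.

**Three Spaces.** Fix $G$. Let $\mathcal S\subseteq\mathbb R^N$ be the span of the ear counts, and $\mathcal B\subseteq\mathbb R^{N\times N}$ the span of the arc-pattern counts. Let $\mathcal A$ be the matrix algebra generated by $\mathcal B$ and $\operatorname{diag}(\mathcal S)$.

Gluing patterns at their roots or base arcs shows that $\mathcal S$ and $\mathcal B$ are closed under entrywise products. They contain $\mathbf 1$ and $A$, respectively. By polynomial interpolation, any pointwise function of finitely many members of $\mathcal S$ lies in $\mathcal S$. The same holds for $\mathcal B$, for functions applied on the arcs. Also, $\mathcal B$ is closed under multiplication by $\operatorname{diag}(\mathcal S)$ on either side.

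A product of generators of $\mathcal A$ counts a directed path with patterns attached to its vertices and arcs. Joining two such paths at their ends forms an ear. Hence

$$\big((VW^\top)_{ii}\big)_i\in\mathcal S,\qquad A\odot VW^\top\in\mathcal B\qquad(V,W\in\mathcal A).\tag{4}$$

The path lengths excluded in the definition of an ear contribute either zero or a product of members of $\mathcal S$. For $B\in\mathcal B$ and $s\in\mathcal S$, the vector $Bs$ is the diagonal of $B\operatorname{diag}(s)A^\top$. Thus $\mathcal A\mathcal S\subseteq\mathcal S$.

To include token $0$, put $\hat{\mathcal S}=\mathbb R\oplus\mathcal S$ and

$$\hat{\mathcal A}=\left\{\begin{pmatrix}c&0\\ s&V\end{pmatrix}:c\in\mathbb R,\ s\in\mathcal S,\ V\in\mathcal A\right\}.$$

This is a unital algebra. It contains $\operatorname{diag}(\hat{\mathcal S})$ and preserves $\hat{\mathcal S}$.

**Induction over Layers.** We claim that every feature coordinate lies in $\hat{\mathcal S}$, and that row $a$ of the current tensor is

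$$e_{i,a}=\sum_b\sum_{k=0}^NC^{ab}_{ik}\,e^{(0)}_{k,b}\qquad\text{with }C^{ab}\in\hat{\mathcal A}.\tag{5}$$

This holds initially. Assume it holds before a layer. Then

$$\langle e_{i,a},e_{j,a'}\rangle=\sum_{b,b'}\big(C^{ab}\,\Gamma^{bb'}(C^{a'b'})^\top\big)_{ij},\qquad \Gamma^{bb'}_{kl}=\langle e^{(0)}_{k,b},e^{(0)}_{l,b'}\rangle.$$

The positions are order-free. So $\Gamma^{bb'}$ is a combination of the identity on $[N]$ and the four outer products of the indicator vectors of $\{0\}$ and $[N]$. The outer products contribute terms $s_is'_j$ with $s,s'\in\hat{\mathcal S}$. The identity contributes terms $(VW^\top)_{ij}$ for $i,j\ge1$, with $V,W\in\mathcal A$.

By (4), every argument of a logit lies in $\mathcal B$ on the arcs, and in $\mathcal S$ on the pairs $(i,i)$ and $(i,0)$. So do the logits and their exponentials. The softmax denominators and their reciprocals lie in $\mathcal S$. Therefore $a^h\in\hat{\mathcal A}$.

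Likewise $I+M\odot\alpha^h\in\hat{\mathcal A}$, and its inverse lies in $\hat{\mathcal A}$ by Cayley–Hamilton. Multiplying by members of $\hat{\mathcal A}$ and applying $\mathsf{FFN}$ and $\psi$ preserves the claim. The output thus lies in $\hat{\mathcal S}$, which proves the proposition.

**The Supplements.** The count of an ear or arc pattern on $k$ vertices is an integer in $[0,\Delta^k]$. Interpolation on a fixed finite list of counts therefore needs only bounded degree. So each step above turns finite spanning lists into finite spanning lists, independently of $G$, $\Gamma$ and the weights. This proves (a).

For (b), let $\mathcal S$ be spanned by tree counts and $\mathcal B$ by the matrices $\operatorname{diag}(s)A\operatorname{diag}(s')$. All closure properties except (4) remain true, and $\mathcal A\mathcal S\subseteq\mathcal S$ follows by attaching a subtree. The induction used (4) only for the identity term of $\Gamma^{bb'}$. For identical positions, that term is absent. For static networks, $V$ and $W$ are diagonal, and (4) is immediate. ∎

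### B.2 Proof for Theorems 4.1 and 4.2

#### B.2.1 Main Proof

The implication (3)⇒(1) is immediate.

**Lower Bound, (1)⇒(2).** Let a network of depth $T$ solve $\Phi$ with a bounded encoding. Suppose that $(G,v)$ and $(G',v')$ agree on the list in (a) but have different values of $\Phi$. Let $H=G\sqcup G'$ have $n$ vertices.

On $H$, the features and the coefficients in (5) are continuous functions of $\Gamma$, for any initial positions. They are uniformly continuous on the compact set of positive semidefinite matrices with diagonal at most $\sup_N\rho(N)^2$. Choose $\delta$ so that changing $\Gamma$ by at most $\delta$ changes every output by less than $1/6$.

For large $N$, Lemma B.2 gives $n$ positions whose Gram matrix is within $\delta$ of an order-free one. Place $H$ on these positions in its given order, and leave the other tokens isolated. The resulting input belongs to our class. The isolated tokens affect neither $\Phi$ nor the outputs on $H$.

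By (a), the outputs at $v$ and $v'$ differ by less than $1/3$. They cannot both be within $1/3$ of their distinct integer targets, a contradiction.

**Necessary Resources.** Suppose $\Phi$ is not a function of finitely many tree counts. Choose $(G,v),(G',v')$ as above, using the list in (b). The same argument rules out static networks.

For an arbitrary network, partition the ball containing the initial tensors into $K^{LR(N)}$ cells of small diameter. Here $K$ depends only on $L$, $\delta$ and the norm bound. If $N\ge nK^{LR(N)}$, some cell contains $n$ positions. Their Gram matrix is within $\delta$ of one with identical positions, and (b) gives a contradiction. Hence $R(N)=\Omega(\log N)$.

Conversely, take the zero encoding and uniform attention. The weight on token $0$ reveals the out-degree, so one layer computes $\sum_{j:i\to j}s_j$ for any feature $s$. A tree count is a label indicator times a product of such sums for smaller trees. All these quantities have finite range, so ReLU networks interpolate the required functions exactly. This proves Theorem 4.2.

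**Construction, (2)⇒(3).** First suppose $u_0,\dots,u_N$ are orthonormal. Call a scalar feature or positional row *available* if a standard network produces it exactly on all inputs.

Any scalar or inner product computed at a token or an arc depends only on the isomorphism type of a bounded neighbourhood. It therefore has finite range, and Lemma B.1 applies. Using $\mathsf{FFN}$ and $\psi$, we can also take any function of available scalars and multiply available rows by them.

We prove two statements by induction on the number of ears:

- every ear count is available;
- on arcs, every arc-pattern count equals $s_is'_j\prod_m\langle y^m_i,z^m_j\rangle$ for available scalars $s,s'$ and rows $y^m,z^m$.

With no ears, only label indicators occur. In general, each ear is attached either to the base or to a vertex or arc created by a unique earlier ear. The count thus factors into the label indicators of the base and one factor for each ear attached to the base, taken with its descendants.

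Consider one such ear. Its new vertices and arcs carry patterns with fewer ears. Its factor is $(VW^\top)_{ij}$, or a diagonal entry of $VW^\top$ if it is attached at a vertex. Here $V$ and $W$ are the products, along its two paths, of the arc-pattern counts and the diagonal matrices of ear counts. The count at a new common end is included once.

Start from the row $u$ and apply the factors of $V$ from right to left. Each step is possible by the induction hypothesis and Lemma B.1. This makes $y_i=\sum_kV_{ik}u_k$ available, and similarly $z_j=\sum_kW_{jk}u_k$. Now $\langle y_i,z_j\rangle=(VW^\top)_{ij}$, and Lemma B.1 makes the diagonal entries available as scalars. This completes the induction. A final $\mathsf{FFN}$ outputs $\Phi$.

**Reducing the Dimension.** There are finitely many neighbourhood types, and on each the output is continuous in $\Gamma$. So there is $\delta>0$ such that the same network has error at most $1/3$ whenever the $u_i$ are unit vectors with $|\langle u_i,u_j\rangle|\le\delta$ for $i\ne j$.

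Take the frequencies in (2) independent and uniform on $[0,2\pi)$. For $i\ne j$, the inner product is an average of $R/2$ independent centred variables $\cos\theta_r(i-j)$. Hoeffding's inequality and a union bound over the $N$ differences give failure probability at most $2Ne^{-R\delta^2/4}$. Any even $R\ge4\delta^{-2}\ln(2N^2)$ suffices. ∎

#### B.2.2 Auxiliary Results

**Lemma B.1 (Unnormalized sums).** *Suppose the token features have finite range. Fix a list of query rows and a list of key rows, each containing the orthonormal row $u$. Let $\gamma_{ij}$ be the matrix of inner products between the query rows of $i$ and the key rows of $j$. Suppose $\gamma_{ij}$ has finite range over the pairs with $j=i$ or $i\to j$. Then for any function $\beta$, feature $s$ and row $y$, standard layers can append*

$$\beta(\gamma_{ii}),\qquad\sum_{j:i\to j}\beta(\gamma_{ij})s_j,\qquad\sum_{j:i\to j}\beta(\gamma_{ij})y_j.$$

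*Proof.* The entry $\langle u_i,u_j\rangle$ of $\gamma_{ij}$ indicates whether $j=i$. It therefore suffices to compute the two sums with $j=i$ included, for arbitrary $\beta$. Keep the indicators of $\{0\}$ and $[N]$ among the features, and use them to set $s_0=0$ and $y_0=0$.

For generic vectors $\lambda,\mu$, the map $\gamma\mapsto z(\gamma)=\lambda^\top\gamma\mu$ is injective on the finite range of $\gamma$. By the Vandermonde determinant, $\beta(\gamma)=\sum_{h=0}^{H-1}c_he^{hz(\gamma)}$ on that range, for suitable $H$ and $c_h$.

Give head $h$ the query $h\lambda$ and key $\mu$ at ordinary tokens, and key $0$ at token $0$. Its weight on token $0$ is $1/Z_i^h$, where $Z_i^h$ is its softmax denominator. Let it write this weight, and its averages of $s$ and $y$, into unused coordinates. Then $\mathsf{FFN}$ and $\psi$ multiply the averages by $c_hZ_i^h$ and sum over $h$. Their inputs have finite range, so two-layer ReLU networks do this exactly. ∎

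**Lemma B.2 (Almost order-free positions).** *For each $L$ there is $c>0$ with the following property. Fix $n$, and let $N$ be large in terms of $n$ and $L$. Let $e_0,\dots,e_N$ have $L$ rows of norm at most $\rho$, in any dimension. Then some $n$ positions in $[N]$, together with position $0$, have a Gram matrix within $\rho^2(\log N)^{-c}$ of an order-free Gram matrix with diagonal at most $\rho^2$.*

*Proof.* Rescale so that $\rho=1$. Put $\eta=3(\log N)^{-1/(18L^2+2)}$ and $m=\lceil1/\eta\rceil$. For large $N$, we have $\eta\le1$ and $2m\ge\max(n,3)$.

Colour each pair $i<j$ by the Gram matrix of $(e_0,e_i,e_j)$, with entries rounded to intervals of length $\eta$. There are $q\le(3/\eta)^{9L^2}$ colours, and $N\ge q^{2mq}$. Ramsey's theorem gives a monochromatic set of $2m$ positions.

Within this set, the blocks $e_ie_i^\top$ agree up to $2\eta$, and so do the blocks $e_0e_i^\top$. All blocks $e_ie_j^\top$ with $i<j$ are within $\eta$ of one of them, say $P$. It remains to show that $P$ is nearly symmetric.

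Let $a$ and $b$ be the means of the first and last $m$ tensors. Put $\sigma_i=1$ on the first half and $\sigma_i=-1$ on the second. Since $\sum_i\sigma_i=0$, each row $l$ satisfies

$$\|a_l-b_l\|^2=\frac1{m^2}\sum_{i,j}\sigma_i\sigma_j\big(\langle e_{i,l},e_{j,l}\rangle-P_{ll}\big)\le\frac4m+4\eta\le8\eta.$$

The matrix $ab^\top$ is within $\eta$ of $P$, and $ab^\top-ba^\top=(a-b)b^\top+b(b-a)^\top$. So $P$ and $P^\top$ differ by at most $2\eta+2\sqrt{8\eta}\le8\sqrt\eta$.

Keep any $n$ of these positions. Permuting them changes their Gram matrix by at most $10\sqrt\eta$. The average over all permutations is positive semidefinite, order-free and within the same distance. ∎

### B.3 Proof for Theorem 4.3 and Corollary 4.4

If the underlying graph of $F$ is a tree, its count is a tree count. We next treat cycle-glued graphs, and then prove both converses with one construction.

**Cycle-Glued Patterns Are Ear Patterns.** Consider the causal case. Let $Q$ be a vertex or an arc from which all of $F$ is reachable. We show by induction on the gluing that $F$ can be grown from $Q$ by ears, up to parallel arcs.

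This is clear for a vertex or an edge. For a cycle, every vertex outside $Q$ has an incoming arc. The rest of the cycle therefore consists of two directed paths from $Q$ to a common end, one possibly trivial. This is an ear.

Now let $F$ be glued from $F_1$ and $F_2$ along $Q'$, with $Q\subseteq F_1$. A directed path that leaves $F_1$ and returns does so through the two vertices of $Q'$. By acyclicity, the arc of $Q'$ points the same way and can replace the detour. Hence $F_1$ is reachable from $Q$ inside $F_1$. Also, $F_2$ is reachable from $Q'$ inside $F_2$, by taking each path from its last visit to $Q'$. Grow $F_1$ from $Q$ and then $F_2$ from $Q'$.

For symmetric masks, directions do not affect counts, and the same induction applies with freely chosen directions. In both cases, Theorem 4.1 shows that the count is solvable.

**Choosing an Obstruction.** We choose an induced subgraph $J$ of the underlying graph of $F$, and a vertex $t\in J$.

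*Case 1: $F$ is not cycle-glued.* Let $J$ be a minimal connected induced subgraph that is not cycle-glued. Deleting a vertex, or two adjacent vertices, leaves $J$ connected. Otherwise $J$ would be glued from two smaller connected induced subgraphs. As $J$ is not a vertex, an edge or a cycle, it has minimum degree at least two and a vertex $t$ of degree at least three.

*Case 2: $F$ is not a tree.* Let $J$ be an induced cycle, and let $t$ be any vertex of it.

**Two Masks.** Let $E_J(v)$ be the set of edges of $J$ at $v$, which is empty if $v\notin J$. For $\epsilon\in\mathbb F_2$, the graph $G_\epsilon$ has the vertices

$$(v,a),\qquad v\in F,\quad a\in\mathbb F_2^{E_J(v)},\quad\sum_fa_f=\epsilon\cdot\mathbf 1[v=t].$$

Put an arc $(v,a)\to(w,b)$ when $v\to w$ in $F$, provided that $a_{vw}=b_{vw}$ if $vw$ is an edge of $J$. Give all vertices the same label. These graphs have at most $k2^k$ vertices. They are symmetric if $F$ is undirected, and can be ordered causally if $F$ is acyclic.

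A *lift* of a vertex, edge, walk or homomorphism is a preimage under the projection $(v,a)\mapsto v$. Since $J$ has minimum degree at least two, the number of lifts of a vertex or an edge does not depend on $\epsilon$.

**Symmetry.** Suppose $z\in\mathbb F_2^{E(J)}$ has even sum at every vertex. Adding its restriction to each $a$ is an automorphism of $G_\epsilon$. These automorphisms act transitively on the lifts of any vertex $Q$. In Case 1, they also act transitively on the lifts of any edge $Q$.

To see this, note that two lifts differ by a vector on the edges of $J$ meeting $Q$, with even sum at the vertices of $Q$. Extend this vector by zero. It has odd sum at an even number of vertices, all in the connected graph $J-Q$. Adding paths in $J-Q$ that pair up these vertices gives the required $z$.

**The Counts of $F$ Differ.** Ignore the root for the moment, and fix a homomorphism $\pi:F\to F$. Its lifts to $G_\epsilon$ are the solutions of a linear system over $\mathbb F_2$. Only the right-hand side depends on $\epsilon$, and it vanishes for $\epsilon=0$. So $\pi$ has at least as many lifts to $G_0$ as to $G_1$.

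The identity has the zero lift to $G_0$. It has no lift to $G_1$, since adding all parity equations would give $0=1$. Hence $F$ has strictly more homomorphisms to $G_0$ than to $G_1$. By transitivity, there is a vertex of $F$ with lifts $\xi_0,\xi_1$ such that

$$\hom(F;G_0,\xi_0)\ne\hom(F;G_1,\xi_1).$$

**The Tree Counts and Ear Counts Agree.** Fix a pattern $K$ and a homomorphism $\pi:K\to F$ sending the root to that vertex. We count the lifts of $\pi$ that send the root to $\xi_\epsilon$, by growing $K$ one step at a time.

A pendant arc over $v\to w$ multiplies the count by the number of lifts of $vw$ divided by the number of lifts of $v$. This factor does not depend on $\epsilon$. Thus all tree counts agree, and Case 2 proves part 2.

In Case 1, add an ear at a vertex or arc $Q$. Together with $Q$, it projects to a closed walk $\omega$ in the underlying graph of $F$. By transitivity, every lift built so far has exactly

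$$\frac{\#\{\text{lifts of }\omega\text{ to closed walks}\}}{\#\{\text{lifts of }\pi(Q)\}}$$

extensions. The denominator does not depend on $\epsilon$.

For the numerator, consider a visit of $\omega$ to $t$. Since $t$ has degree at least three in $J$, some edge of $J$ at $t$ is used by neither the preceding nor the following step. Fix one such edge for each visit, and flip its coordinate at that visit. This changes the parity at $t$ and preserves every adjacency along the walk. It is therefore a bijection between the closed lifts in $G_0$ and in $G_1$.

Summing over $\pi$, all ear counts at $\xi_0$ and $\xi_1$ agree. Theorem 4.1 now proves part 1. ∎

**Proof for Corollary 4.4.** Let $n_k$ be the number of two-step walks from the token to $k$. Both $\sum_kn_k$ and $\sum_kn_k^2$ are ear counts, and they differ exactly when two out-neighbours read a common token. Tree counts cannot distinguish two gates reading one shared operand from two gates reading one operand each. Theorems 4.1 and 4.2 give the first assertion.

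For the second, take $F=J=K_{2,3}$, directed from a root to two gates and from both gates to two operands. The argument above shows that ear counts agree at any two lifts of the same vertex. Take the lift of the root with coordinates zero. The parts of $G_0$ and $G_1$ reachable from it are the two graphs in (3). They have out-degree at most four and different answers. ∎

### B.4 Proof for Theorem 4.6

**Lower Bound.** Choose $H,v,v'$ as in the proof of (1)⇒(2), and put $\bar\rho=\max(1,\rho(N))$. Softmax is Lipschitz, and all other operations are polynomially Lipschitz. By induction over layers, the features and the coefficients in (5) on $H$ have size and Lipschitz constant in $\Gamma$ at most $K\bar\rho^K$, for a constant $K$.

By Lemma B.2, we can place $H$ so that the outputs at $v$ and $v'$ differ by at most $2K\bar\rho^{K+2}(\log N)^{-c}$. This difference must be at least $1/3$, which gives the bound.

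**Construction with Exact Comparisons.** Suppose first that each token has three rows $u_i,p_i,q_i$. The $u_i$ are orthonormal and orthogonal to all the other rows, and

$$\langle p_i,q_j\rangle=\operatorname{sign}(i-j).$$

By Lemma B.1, compute $\bar p_i=\sum_{k:i\to k}p_k$. On an arc $i\to j$, the integer

$$\langle\bar p_i,q_j\rangle=\sum_{k:i\to k}\operatorname{sign}(k-j)$$

lies in $[-\Delta,\Delta]$ and takes distinct values at distinct out-neighbours $j$. Call it the *port* of the arc.

Let $\Phi$ depend on walks of length at most $r$. For a sequence $\sigma$ of at most $r$ ports, let $y_i^\sigma=u_k$ if following $\sigma$ from $i$ leads to $k$. Let $y_i^\sigma=0$ if there is no such walk. Then $y_i^\emptyset=u_i$ and

$$y_i^{a\sigma}=\sum_{j:i\to j}\mathbf 1\big[\langle\bar p_i,q_j\rangle=a\big]\,y_j^\sigma.$$

Lemma B.1, with query rows $(\bar p,u)$ and key rows $(q,u)$, computes these rows and the labels of their endpoints. It also computes all $\langle y_i^\sigma,y_i^\tau\rangle$. These numbers record which walks exist and which end at the same token. They determine the labelled digraph traced by the walks, so a final $\mathsf{FFN}$ outputs $\Phi$.

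This network never mixes the three kinds of rows, so we set the corresponding entries of $U_h$ and $\psi$ identically to zero. Its logits never pair two $p$-rows or two $q$-rows. As long as the $u$-rows stay orthogonal to the others, the output on each neighbourhood type is a continuous function of the numbers $\langle u_i,u_j\rangle$ and $\langle p_i,q_j\rangle$ alone. There are finitely many ordered neighbourhood types. It therefore suffices to realize these numbers up to a constant error $\delta>0$.

**Fourier Realization.** Let $n=2N+1$. For integers $|d|\le N$, the discrete sine expansion gives

$$\operatorname{sign}(d)=\sum_{k=1}^Nc_k\sin\frac{2\pi kd}{n},\qquad c_k=\frac4n\sum_{d'=1}^N\sin\frac{2\pi kd'}{n}.$$

Summing the geometric series yields $|c_k|\le4/(n\sin(\pi k/n))\le2/k$. Hence $\kappa=\sum_k|c_k|=O(\log N)$.

Sample $\theta_1,\dots,\theta_m$ independently, taking the value $\operatorname{sign}(c_k)\,2\pi k/n$ with probability $|c_k|/\kappa$. Set

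$$p_i=\sqrt{\kappa/m}\,(\sin\theta_li,\ -\cos\theta_li)_{l\le m},\qquad q_i=\sqrt{\kappa/m}\,(\cos\theta_li,\ \sin\theta_li)_{l\le m}.$$

Both rows have norm $\sqrt\kappa$. The inner product $\langle p_i,q_j\rangle=(\kappa/m)\sum_l\sin\theta_l(i-j)$ has mean $\operatorname{sign}(i-j)$. By Hoeffding's inequality, $m=O(\delta^{-2}\kappa^2\log N)=O(\log^3N)$ makes all errors at most $\delta$ with positive probability.

Finally, place the Fourier rows $u_i$ from Section B.2 in $O(\log N)$ separate coordinates. All inner products of the resulting encoding depend only on $i-j$. ∎
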